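# Finite-Sample Confidence Limits and Strong Error Control for Restricted Mean Survival Time in Multi-Arm Trials under Covariate-Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-arm trials that use covariate-adaptive randomization (CAR) are increasingly analysed through differences in restricted mean survival time (RMST). The usual inference is asymptotic, and the stratum-standardized estimator is undefined when follow-up in a treatment–stratum cell ends early. We construct explicit confidence limits for standardized RMST contrasts whose coverage is at least nominal at every sample size. The stratum weights may be fixed or equal to the proportions enrolled. We assume only that, given the strata, assignments and censoring times, the event times are independent with a common distribution in each cell. The guarantee allows any number of strata, ties and empty cells. It extends to strong family-wise error control over arms and prespecified restriction times. The limits need no sample splitting or simulation.

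Suppose further that censoring is i.i.d. within cells and not too rapid, that the cells are of comparable size and retain a positive fraction at risk, and that the variance is nondegenerate. With $N$ patients and $J=o(\sqrt N/\log^3N)$ strata, each limit is then as tight as the Wald limit, up to $O(J\log^3N/N)$. For fixed $J$, a grouped version attains the Wald limit to first order without the restriction on the rate of censoring.

## 1 Introduction

A confirmatory trial with several experimental arms must control the chance of any false claim of benefit. When hazards are not proportional, the RMST difference is a convenient measure of that benefit, since it is expressed in units of time and needs no model (Royston and Parmar, 2013; Uno et al., 2014).

Zhai and Hu (2026) developed large-sample inference for several RMST contrasts under CAR. They recommend averaging the stratum-specific Kaplan–Meier areas. This removes the effect of the randomization procedure from the limit and allows censoring to depend on the stratum. Their theory needs a fixed number of strata and adequate follow-up in every cell, which they identify as its main limitation. In one of their emulations of a 456-patient trial, the estimator was undefined about a quarter of the time.

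Finite-sample theory is well developed for uncensored bounded outcomes. Romano and Wolf (2000) constructed intervals for a mean that always cover and are asymptotically efficient. The test of Gaffke (2005) was proved valid by Vlassis and Thomas (2026) and efficient by Ming et al. (2026). Martinez-Taboada and Ramdas (2026) obtained Gaussian efficiency by betting.

For censored data, the beta product intervals of Fay, Brittain and Proschan (2013) and Fay, Mateja and Grieco (2026) concern survival at a single time. The Kaplan–Meier inequalities of Bitouzé, Laurent and Massart (1999), Cui and Papanicolaou (2026) and Musta and Patilea (2026) bound the curve, but do not reproduce the Wald interval for its area. We know of no published explicit limit for an RMST contrast that has both guaranteed coverage and Wald length.

Two features make the problem difficult. The Kaplan–Meier area is not an average of independent terms. It is also not monotone in the event times, so a patient who lives longer can lower the estimate. Our contributions are twofold.

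- First, we give a confidence limit that is valid at every sample size, conditionally on the strata, assignments and censoring times (Theorem 1). It is a ratio of integrals of an estimator of $e^{\lambda\theta}$, where $\theta$ is the contrast. The proof combines a leave-one-out inequality for this estimator with an adjustment of the risk sets that accounts for the lack of monotonicity. Strong family-wise error control follows (Corollary 1).
- Second, we show that the guarantee costs nothing to first order for each contrast. Under regularity conditions and a bound on the rate of censoring, the limit is as tight as the Wald limit even with a growing number of strata (Theorem 2). For a fixed number of strata, grouping removes the bound on the rate of censoring (Theorem 3).

Several ingredients have predecessors. The leave-one-out inequality is a higher-order form of the Duhamel equation (Gill and Johansen, 1990), used in the manner of Stein's method. The boundary argument in Theorem 1 is modelled on the formula of Russo (1981). Treating $\lambda$ as a likelihood parameter goes back to the dual likelihood of Mykland (1995). Without censoring, our moment estimators are the symmetric means discussed by Ming et al. (2026).

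Section 2 sets out the framework, and Section 3 states the three theorems. Section 4 treats simultaneous inference, and Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2 Framework

### 2.1 Multi-arm trial and estimands

Subject $i=1,\dots,N$ has stratum $Z_i\in\{1,\dots,J\}$, arm $A_i\in\{0,\dots,K\}$, event time $T_i\ge0$ and censoring time $C_i\ge0$. Arm 0 is the control. A *cell* consists of the subjects in one arm $a$ and one stratum $s$. Its size is $n_a(s)$, its survival function is $S_a(\cdot\mid s)$, and its RMST is $\mu_a(s,\tau)=\int_0^\tau S_a(t\mid s)\,dt$.

Let $w_s\ge0$ be weights that sum to one and depend only on the strata and assignments. The estimands are

$$
\theta_k(\tau)=\sum_{s=1}^Jw_s\{\mu_k(s,\tau)-\mu_0(s,\tau)\},\qquad k=1,\dots,K.
$$

Known population proportions give the population contrast. The enrolled proportions give the contrast standardized to the trial population.

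Except in Section 4, we fix $k$ and measure time in units of $\tau$, so that $\tau=1$. We write

$$
X_i=\min(T_i,C_i,1),\qquad \Delta_i=\mathbf 1\{\min(T_i,1)\le C_i\}.
$$

A subject followed event-free to time 1 thus counts as an event at time 1.

### 2.2 Assumptions

Let $\mathcal D$ denote all the strata, assignments and censoring times.

**Assumption 1 (Sampling and censoring).** Given $\mathcal D$, the event times are independent, and $T_i$ has survival function $S_{A_i}(\cdot\mid Z_i)$.

This holds if subjects are i.i.d., the randomization uses only the strata, and censoring is independent within strata. It also allows deterministic censoring times, as with staggered entry and a fixed analysis date. No balance property of the randomization is needed.

The next two assumptions are used only to compare our limit with the Wald limit. They concern arms 0 and $k$, and $\epsilon\in(0,1)$ is fixed. The standard error $\widehat\sigma$ is defined in Section 2.3.

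**Assumption 2 (Cell sizes and positivity).** Given the strata and assignments, the pairs $(T_i,C_i)$ are independent, and identically distributed within each cell, with $\Pr(X_i=1)\ge\epsilon$. Moreover, $J\log^3N=o(\sqrt N)$. With probability tending to one, $N\widehat\sigma^2\ge\epsilon$ and, for all cells,

$$
n_a(s)\ge\epsilon N/J,\qquad w_s\le1/(\epsilon J).
$$

**Assumption 3 (Rate of censoring).** In every cell and for all $0\le x<x'<1$,

$$
\Pr(x\le X_i<x',\ \Delta_i=0)\le(1-\epsilon)(x'-x)\,\frac{\Pr(X_i>u)}{1-u},
$$

where $u=x$ in the experimental arm and $u=x'$ in the control arm.

Roughly, censoring at its recent rate must be too slow to exhaust the risk set before the restriction time. For example, the assumption holds at 12 months if the monthly event and censoring hazards are at most 0.15 and 0.04. Censoring after the restriction time is unrestricted.

### 2.3 Kaplan–Meier moments

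The *list* of a cell of size $n$ orders its observations by $X_i$, with events first at ties. Entry $j$ has *level* $r_j=n-j+1$ and *value* $t_j$. The value is the observed time, except that a censored control entry has value 1. Censored entries therefore carry the value least favourable to the experimental arm.

Select $m\le n$ entries by scanning the list from the front. When $q$ selections remain, an event at level $r$ is selected with probability $q/r$. A censored entry is selected only if $q=r$. For numbers $f_j\ge0$ attached to the entries, let $v_m(f)$ be the expected product of the selected numbers. Thus $v_0=1$ and

$$
v_m(f)=\pi f_1v'_{m-1}(f)+(1-\pi)v'_m(f),\qquad
\pi=\begin{cases}m/n,&\Delta_1=1,\\ \mathbf 1(m=n),&\Delta_1=0.\end{cases}\tag{2.1}
$$

A prime refers to the list without its first entry, and terms with coefficient zero are omitted.

To define $v_m$ for $m>n$, *pad* the front of the list with entries censored at time zero. These have value 0 in the experimental arm and value 1 in the control arm. Padding does not change $v_m$ for $m\le n$.

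If the last entry is an event, $v_1(t)$ is the Kaplan–Meier RMST. More generally, $v_m(t)$ estimates $\mu^m$ and $v_m(1-t)$ estimates $(1-\mu)^m$. We therefore estimate $e^{\lambda\mu}$ by

$$
\Psi(\lambda)=\begin{cases}\displaystyle\sum_{m\ge0}v_m(t)\frac{\lambda^m}{m!},&\lambda\ge0,\\[2mm]
\displaystyle e^{\lambda}\sum_{m\ge0}v_m(1-t)\frac{|\lambda|^m}{m!},&\lambda\le0.\end{cases}
$$

For a candidate value $\theta$ of the contrast, put

$$
\mathcal E(\lambda)=e^{-\lambda\theta}\prod_{s=1}^J\Psi_{k,s}(w_s\lambda)\,\Psi_{0,s}(-w_s\lambda).\tag{2.2}
$$

Let $\widehat\theta$ be the contrast obtained by replacing each cell RMST by its $v_1(t)$. Let $\widehat\sigma^2=\sum_sw_s^2(\widehat\sigma_{k,s}^2+\widehat\sigma_{0,s}^2)$. Here the Greenwood variance of a cell with Kaplan–Meier curve $\widehat S$ is

$$
\sum_{j:\ \Delta_j=1,\ t_j<1,\ r_j>1}\frac{\bigl(\int_{t_j}^1\widehat S\bigr)^2}{r_j(r_j-1)}.
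$$

## 3 Finite-Sample Theory

### 3.1 The adjusted lists

Consider three patients and a restriction time of 10. One has an event at time 1, one is censored at time 2, and one is followed throughout. The Kaplan–Meier RMST is 7. If the event is delayed to time 3, it falls to 6.5. The following adjustment protects against such changes.

**Definition 1 (Adjusted list).** Let $e_1\le\dots\le e_d$ be the event times in a cell, and put

$$
\rho_l(x)=n-l+1-\#\{i:\Delta_i=0,\ X_i<x\}.
$$

The $l$th event has level $\rho_l=\rho_l(e_l)$. Set $\rho_l^\circ=\rho_l$ if $e_l=1$. Otherwise set

$$
\rho_l^\circ=\Bigl\lfloor\inf_{e_l\le x<1}\frac{1-e_l}{1-x}\rho_l(x)\Bigr\rfloor\ \text{(experimental)},\qquad
\rho_l^\circ=\Bigl\lceil\sup_{0\le x\le e_l}\frac{1-e_l}{1-x}\rho_l(x)\Bigr\rceil\ \text{(control)}.
$$

Make these levels strictly decreasing as follows.

- In an experimental cell, $\widetilde\rho_0=n+1$ and $\widetilde\rho_l=\min(\rho_l^\circ,\widetilde\rho_{l-1}-1)$.
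- In a control cell, $\widetilde\rho_{d+1}=0$ and $\widetilde\rho_l=\max(\rho_l^\circ,\widetilde\rho_{l+1}+1)$.

The adjusted list places the $l$th event, with its original value, at level $\widetilde\rho_l$. The censored entries fill the remaining positions in their original order. In an experimental cell, each censored value is lowered to the value of the next event if that is smaller.

By induction, $d-l+1\le\widetilde\rho_l\le n-l+1$, so the list is well defined. A cell without censored entries is unchanged.

### 3.2 Coverage at every sample size

A tilde denotes computation from the adjusted lists. A subscript $-i$ means that subject $i$ is deleted before the lists are formed, with the weights unchanged.

**Definition 2 (Confidence limit).** Fix a constant $\lambda_0\ge0$. For $-1<\theta<\widetilde\theta$, put

$$
\widetilde I_i^-=\int_{-\lambda_0}^0\widetilde{\mathcal E}_{-i}(\lambda)\,d\lambda,\qquad
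\widetilde I_i^+=\int_0^\infty\widetilde{\mathcal E}_{-i}(\lambda)\,d\lambda,\qquad
\widetilde R=\frac{\widetilde{\mathcal E}(-\lambda_0)}{\widetilde\theta-\theta},
$$

$$
p(\theta)=\max_i\frac{\widetilde I_i^-+\widetilde R}{\widetilde I_i^-+\widetilde R+\widetilde I_i^+}.\tag{3.1}
$$

The maximum is over the subjects in arms 0 and $k$. For $\theta\ge\widetilde\theta$, put $p(\theta)=1$. The lower confidence limit is

$$
\ell_\alpha=\sup\bigl(\{-1\}\cup\{\theta>-1:p(\theta)\le\alpha\}\bigr).
$$

As $\theta$ increases, $\widetilde I_i^-$ and $\widetilde R$ increase and $\widetilde I_i^+$ decreases. Hence $p$ is nondecreasing, and $\ell_\alpha$ can be found by bisection. Each list requires $O(n^2)$ operations in (2.1).

**Theorem 1 (Finite-sample coverage).** *Suppose Assumption 1 holds. For every $N$, $J$, $\lambda_0\ge0$ and $\alpha\in(0,1)$,*

$$
\Pr\{p(\theta_k)\le\alpha\mid\mathcal D\}\le\alpha,\qquad
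\Pr(\ell_\alpha\le\theta_k\mid\mathcal D)\ge1-\alpha .
$$

Exchanging the roles of the two arms gives an upper limit.

**Remark 1 (Why a ratio of integrals).** In large samples, $\mathcal E(\lambda)$ is close to $\exp\{\lambda(\widehat\theta-\theta)-\lambda^2\widehat\sigma^2/2\}$. The fraction of the integral of this function that lies below zero is the Wald $p$-value. Theorem 1 turns that approximation into a valid test.

**Remark 2 (Sparse cells).** An empty cell, or one whose last observation is censored, needs no special rule. Its missing information receives the least favourable value. No stratum is pooled or removed.

**Remark 3 (The level is attained).** The proof also applies to one experimental cell with no control. Suppose that all its $n\ge2$ subjects reach time 1. The numerator of (3.1) is then $1/(1-\theta)$, and $\widetilde I_i^+=\sum_{m=1}^n\theta^{-m}$. Hence $p(\theta)=\theta^n$. This is the Clopper–Pearson $p$-value, and it equals the probability of these data when $T_i\in\{0,1\}$ and there is no censoring.

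### 3.3 Comparison with the Wald limit

Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution.

**Theorem 2 (Wald length).** *Suppose Assumptions 1–3 hold, $\alpha<1/2$ and $\lambda_0=\sqrt N\log N$. There is a constant $C$, depending only on $\epsilon$ and $\alpha$, such that with probability tending to one,*

$$
\ell_\alpha\ \ge\ \widehat\theta-z_\alpha\widehat\sigma-C\,\frac{J\log^3N}{N}.
$$

*The last term is $o(\widehat\sigma)$.*

With the enrolled proportions as weights, $\widehat\theta$ is, with probability tending to one, the estimator recommended by Zhai and Hu (2026). The variance $\widehat\sigma^2$ omits their stratum-composition term because our estimand uses the realized weights.

### 3.4 General censoring

Divide each cell, in order of enrolment, into groups of $B$ subjects, and discard any remainder. Replace each group by one uncensored observation equal to $v_1(t)$ of its unadjusted list. Let $\ell_\alpha^{B}$ be the limit of Definition 2 computed from these observations.

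**Theorem 3 (Grouped limit).** *Suppose Assumption 1 holds. Suppose also that, given the strata and assignments, the pairs $(T_i,C_i)$ are independent and are identically distributed within each cell.*

*(i) For every $B\ge1$, $\Pr(\ell_\alpha^B\le\theta_k)\ge1-\alpha$, conditionally on the strata and assignments.*

*(ii) Suppose in addition that $J$ and the cell distributions are fixed, Assumption 2 holds and $\alpha<1/2$. With $B=\lceil\log^2N\rceil$ and $\lambda_0=\sqrt N\log N$,*

$$
\ell_\alpha^B\ge\widehat\theta-z_\alpha\widehat\sigma-o_p(N^{-1/2}).
$$

Assumption 3 is not needed here.

## 4 Inference Procedures

Prespecify $H$ pairs $(k,\tau)$ of an experimental arm and a restriction time. Compute each limit in units of its own $\tau$, and convert it back to the original time scale. Put $\alpha_h=1-(1-\alpha)^{1/h}$, the level of Šidák (1967).

**Corollary 1 (Simultaneous limits and strong family-wise error control).** *Under Assumption 1, the following hold conditionally on $\mathcal D$, for every $N$.*

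*(i) Let $\ell_{k,\tau}$ be the limits at level $\alpha_H$. With probability at least $1-\alpha$,*

$$
\theta_k(t)\ge\ell_{k,\tau}-|t-\tau|
$$

*for every prespecified pair $(k,\tau)$ and every $t>0$.*

*(ii) Test the hypotheses $\theta_k(\tau)\le0$ with the $p$-values $p(0)$, ordered as $p_{(1)}\le\dots\le p_{(H)}$. Reject successively while $p_{(j)}\le\alpha_{H-j+1}$. The probability of any false rejection is at most $\alpha$, under every configuration of true and false hypotheses.*

The ungrouped limit is the natural choice, since it does not depend on the order of enrolment. The grouped limit is intended for large trials with rapid early censoring. The choice between them must be made before the outcomes are seen.

## 5 Discussion

Standardized RMST contrasts admit explicit finite-sample inference without positivity, smoothness or any balance condition on the randomization. Under the conditions of Theorem 2 or 3, the individual limits lose nothing to first order.

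The results have several limitations.

- The weights must be known or determined by the enrolled sample. We do not cover the population contrast with unknown stratum proportions.
- Corollary 1 does not recover the max-$T$ critical value. The difference is small for a few arms at one restriction time, and larger for a dense grid of times.
- If Assumption 3 fails, the ungrouped limit remains valid, but its adjustment need not vanish. We have not found an ungrouped limit with Wald length for all censoring distributions.
- Assumption 1 excludes an analysis date triggered by the number of events.

We report no simulations, and the width of the limits in trials of moderate size remains to be studied.

# Supplementary Material

## S1 A leave-one-out inequality

In this section, a superscript $-i$ denotes deletion of entry $i$.

**Lemma 1.** *Take a list with $n\ge1$ entries and nonnegative numbers $f_1,\dots,f_n$ and $\bar f_0,\dots,\bar f_n$. Define*

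$$
W_j=\frac1n\prod_{l<j,\ \Delta_l=0}\frac{r_l}{r_l-1},\qquad
\psi_i=\sum_{j\le i}W_j(\bar f_j-\bar f_{j-1})+\Delta_iW_i(f_i-\bar f_i).
$$

*Suppose every censored entry $j$ satisfies $f_j\le\bar f_j$ and $f_j\le f_l$ for all $l>j$. Then, for $0\le m<n$,*

$$
v_{m+1}(f)-\bar f_0\,v_m(f)\le\sum_{i=1}^n\psi_i\,v_m^{-i}(f).\tag{S1}
$$

*If the inequalities in the hypothesis are reversed, so is (S1).*

*Proof.* Put $\chi_i=\psi_i+\bar f_0/n$. It suffices to prove

$$
\text{(a)}\quad\sum_iv_m^{-i}\le n\,v_m,\qquad\qquad\text{(b)}\quad\sum_i\chi_iv_m^{-i}\ge v_{m+1}.
$$

We use induction on $n$. For $n=1$, $\chi_1$ is $f_1$ for an event and $\bar f_1\ge f_1$ otherwise, so both statements hold. For $n\ge2$, primes refer to entries $2,\dots,n$, with initial value $\bar f_1$. Note that $v_m^{-1}=v'_m$.

*The first entry is an event.* Then $\chi_1=f_1/n$. For $i\ge2$, we have $\chi_i=(n-1)\chi'_i/n$ and

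$$
v_m^{-i}=\frac m{n-1}f_1(v')_{m-1}^{-i}+\frac{n-1-m}{n-1}(v')_m^{-i}.
$$

The induction hypothesis gives

$$
\sum_iv_m^{-i}\le v'_m+mf_1v'_{m-1}+(n-1-m)v'_m=nv_m,
$$

$$
\sum_i\chi_iv_m^{-i}\ge\frac{m+1}nf_1v'_m+\frac{n-1-m}nv'_{m+1}=v_{m+1}.
$$

*The first entry is censored.* Then $v_m=v'_m$. If $m\le n-2$, we have $v_m^{-i}=(v')_m^{-i}$ for $i\ge2$, and (a) follows by induction. If $m=n-1$, then $v_m^{-i}=\prod_{j\ne i}f_j\le\prod_{j\ge2}f_j=v_m$, which again gives (a).

In this case $\chi_1=\bar f_1/n$, and $\chi_i=\chi'_i-\bar f_1/\{n(n-1)\}$ for $i\ge2$. Hence

$$
\sum_i\chi_iv_m^{-i}=\sum_{i\ge2}\chi'_iv_m^{-i}+\frac{\bar f_1}n\Bigl(v_m-\frac1{n-1}\sum_{i\ge2}v_m^{-i}\Bigr).
$$

The last term is nonnegative by (a). If $m\le n-2$, the first sum is at least $v'_{m+1}=v_{m+1}$. If $m=n-1$, then $v_m^{-i}=f_1(v')_{n-2}^{-i}$, and the first sum is at least $f_1v'_{n-1}=v_n$. This proves (b).

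Under the reversed hypothesis, every inequality in the argument reverses. ∎

For $m=0$, the same recursions show that $\bar f_0+\sum_i\psi_i$ equals $v_1(f)$, with $f_n$ replaced by $\bar f_n$ if the last entry is censored. We use this in Section S5.

Now condition on $\mathcal D$. Write $T_i=F^{-1}(U_i)$, where $F$ is the distribution function of the subject's cell and the $U_i$ are independent and uniform on $(0,1)$. Call a function *increasing* in $U_i$ if it is nondecreasing for an experimental subject and nonincreasing for a control subject. Write $u'\succeq u$ for the corresponding coordinatewise order. Let $E_i$ denote integration over $U_i$ alone.

**Lemma 2.** *Let $\theta=\theta_k$ in (2.2). There are bounded random variables $\xi_i$ with the following properties.*

*(a) $\widehat\theta-\theta\le\sum_i\xi_i$, and $\mathcal E'(\lambda)\le\sum_i\xi_i\mathcal E_{-i}(\lambda)$ for all $\lambda\ne0$.*

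*(b) $E_i\xi_i=0$, and $E_i(\xi_ih)\ge0$ for every bounded $h$ that is increasing in $U_i$.*

*Proof.* Fix a cell with RMST $\mu$. Put $c_i=F(C_i)$ if $C_i<1$, and $c_i=1$ otherwise. Then $\Delta_i=\mathbf 1(U_i\le c_i)$. Break ties between events by $U_i$, and ties between censored observations by subject number. The list is then in nondecreasing order of $V_i=\min(U_i,c_i)$.

Let $\bar t(u)=E\{\min(T_i,1)\mid U_i>u\}$. Define $\psi_i$ as in Lemma 1 with $f=t$, $\bar f_0=\mu$ and $\bar f_j=\bar t(V_j)$. Give each padding entry $\bar f_j=\mu$. Padding entries then have $\psi_j=0$ and do not change the other $\psi_i$. Thus Lemma 1 is available for every $m$, even for an empty cell.

In an experimental cell, $t$ satisfies the hypothesis of Lemma 1 and $1-t$ satisfies the reversed hypothesis. Passing from $(t,\bar t)$ to $(1-t,1-\bar t)$ changes the sign of $\psi_i$. Consequently,

$$
v_{m+1}(t)-\mu v_m(t)\le\sum_i\psi_iv_m^{-i}(t),
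$$

$$
(1-\mu)v_m(1-t)-v_{m+1}(1-t)\le\sum_i\psi_iv_m^{-i}(1-t).
$$

Summing the series that define $\Psi$ gives

$$
\Psi'(\lambda)-\mu\Psi(\lambda)\le\sum_i\psi_i\Psi_{-i}(\lambda),\qquad\lambda\ne0.
$$

In a control cell all three inequalities reverse. Put $\xi_i=w_{Z_i}\psi_i$ for experimental subjects and $\xi_i=-w_{Z_i}\psi_i$ for control subjects. The case $m=0$ gives the first part of (a). The product rule gives the second, since every $\Psi$ is positive.

For (b), fix all the $U_j$ with $j\neq i$. Let $M_i(u)$ equal $\min(T_i,1)$ if $U_i\le u$, and $\bar t(u)$ otherwise. Consider the subjects that precede $i$ when $i$ is at its latest possible position. Denote their values of $V$ by $u_1\le\dots\le u_q$, and put $u_0=0$ and $u_{q+1}=c_i$. Then

$$
\psi_i=\sum_{j=1}^{q+1}W_j\{M_i(u_j)-M_i(u_{j-1})\}.
$$

Here $W_j>0$ is computed from the first $j-1$ of these subjects, so it does not depend on $U_i$.

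The $j$th increment vanishes when $U_i\le u_{j-1}$. Given $U_i>u_{j-1}$, it is a nondecreasing function of $U_i$ with mean zero. Two nondecreasing functions of one random variable have nonnegative covariance. Applying this to each increment proves (b). ∎

## S2 Comparison of lists

For two lists of equal length, write $\mathcal L\le\mathcal L'$ if, for every $m$ up to that length, $v_m(t)$ is at least as large for $\mathcal L'$ and $v_m(1-t)$ is at most as large. Values lie in $[0,1]$ and need not be sorted. The relation is preserved by adding the same entries in front of both lists, because (2.1) has nonnegative coefficients.

The selection probability in (2.1) is nondecreasing in $m$. We can therefore couple the selections of sizes $m-1$ and $m$ so that the second contains the first. This gives

$$
(\min_jf_j)\,v_{m-1}(f)\le v_m(f)\le(\max_jf_j)\,v_{m-1}(f).\tag{S2}
$$

**Lemma 3.** *Each of the following moves produces a list that is at least as large.*

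1. *Increase a value.*
2. *Turn an event into a censored entry with the same value, provided no later value is smaller.*
3. *Move an event of value $t$ in front of the censored entry just before it, provided no value after the pair is below $t$. The censored entry receives a value at least as large as both $t$ and its old value.*
4. *Move an event at level $r$ behind the censored entry just after it, and multiply its $1-t$ by $(r-1)/r$.*

*Proof.* Move 1 is immediate, and move 2 follows from (2.1) and (S2). For moves 3 and 4, we may assume that the pair heads a list of length $r$. Let $v$ refer to the remaining $r-2$ entries. Let $f$ and $h$ be the numbers attached to the event and to the censored entry. By (2.1), the $m$th moment of the whole list is as follows.

| | Event first | Censored entry first |
|---|---|---|
| $m\le r-2$ | $v_m+\frac mr(fv_{m-1}-v_m)$ | $v_m+\frac m{r-1}(fv_{m-1}-v_m)$ |
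| $m=r-1$ | $\{(r-1)f+h\}v_{r-2}/r$ | $fv_{r-2}$ |
| $m=r$ | $fhv_{r-2}$ | $fhv_{r-2}$ |

For move 3, (S2) shows that $fv_{m-1}-v_m$ is nonpositive for the numbers $t$ and nonnegative for the numbers $1-t$. This settles the first row. The other rows follow from the conditions on the new censored value.

For move 4, the first row changes by $m(v_{m-1}-v_m)/\{r(r-1)\}\ge0$ for the numbers $t$. It changes by $-mv_m/\{r(r-1)\}\le0$ for the numbers $1-t$. The second row changes in the required directions because $0\le h\le1$. The third does so because the event's value increases. ∎

**Lemma 4.** *If $u'\succeq u$, then $\widehat\theta(u')\ge\widetilde\theta(u)$ and*

$$
\mathcal E(\lambda;u')\ge\widetilde{\mathcal E}(\lambda;u)\ \ (\lambda\ge0),\qquad
\mathcal E(\lambda;u')\le\widetilde{\mathcal E}(\lambda;u)\ \ (\lambda\le0).
$$

*The same holds after deleting any one subject.*

*Proof.* It suffices to show that $\widetilde{\mathcal L}(u)\le\mathcal L(u')$ in each experimental cell and $\mathcal L(u')\le\widetilde{\mathcal L}(u)$ in each control cell. The final assertion is this statement for the smaller sample.

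*Step 1: changes of status.* Replacing an event by an observation censored at the same or a later time increases the list. To see this, apply move 2, and in a control cell raise the value to 1. Then carry the entry to its new position. It passes events by move 3. It passes a censored entry by first having its value raised to that of the other entry.

Some subjects may have a different status under $u'$ than under $u$. Restore their observations to those under $u$, and call the resulting list $\mathcal L''$. We have $\mathcal L''\le\mathcal L(u')$ in an experimental cell and $\mathcal L(u')\le\mathcal L''$ in a control cell.

The list $\mathcal L''$ has the same censored observations as $\mathcal L(u)$. Its ordered event times satisfy $e''_l\ge e_l$ in an experimental cell and $e''_l\le e_l$ in a control cell. Its event levels are $\rho''_l=\rho_l(e''_l)$.

*Step 2: experimental cells.* Start from the adjusted list. Taking the events from first to last, raise the level of event $l$ to $\max(\widetilde\rho_l,\rho''_l)$. After each exchange, give each censored entry the smaller of its original time and the value of the next event, if there is one.

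Both $\widetilde\rho_l$ and $\rho''_l$ are at most $\rho_l$. Every censored entry passed by event $l$, and every later one, therefore has original time at least $e_l$. Each exchange is thus an instance of move 3.

Restore the original censored values by move 1. Taking the events from last to first, lower their levels to $\rho''_l$ by move 4. An event that is lowered acquires the value

$$
1-(1-e_l)\rho''_l/\widetilde\rho_l,
$$

which is at most $e''_l$ by Definition 1. The other events have value $e_l\le e''_l$. Move 1 now produces $\mathcal L''$.

*Step 3: control cells.* Start from $\mathcal L''$. If $\rho''_l>\widetilde\rho_l$, raise the value of event $l$ to $1-(1-e_l)\rho''_l/\widetilde\rho_l$. This is at least $e''_l$ by Definition 1. Raise the value of every other event to $e_l$.

Use move 4 to lower the levels to $\min(\rho''_l,\widetilde\rho_l)$. Every event now has value $e_l$, and every censored entry has value 1. Move 3 raises the levels to $\widetilde\rho_l$ and produces the adjusted list. ∎

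## S3 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Condition on $\mathcal D$ and put $\theta=\theta_k$. If $\theta=-1$, then $\widetilde\theta=-1$ almost surely and there is nothing to prove. Assume $\theta>-1$, and put $\kappa=\alpha/(1-\alpha)$.

*Step 1: an increasing event.* Let $G$ be the set of all $u$ such that $u\succeq u^0$ for some $u^0$ at which $p(\theta)\le\alpha$. Its indicator $g$ is increasing, and hence Lebesgue measurable. We show that $\Pr(G)\le\alpha$.

Let $I_i^-$, $I_i^+$ and $R$ be the quantities in Definition 2 computed from the unadjusted lists. The integrals do not depend on $U_i$. They are bounded: for $\lambda\ge0$, $\mathcal E_{-i}(\lambda)$ is $e^{-\lambda(\theta+1)}$ times a polynomial of degree at most $N$ with bounded coefficients.

On $G$, put $R^*(u)=\sup_{u'\succeq u}R(u')$, and put $R^*=0$ elsewhere. Lemma 4 and (3.1) show that, throughout $G$,

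$$
\widehat\theta>\theta,\qquad I_i^-+R^*\le\kappa I_i^+\quad\text{for every }i.\tag{S3}
$$

In particular, $R^*$ is bounded. It does not increase within $G$ as $u$ increases.

*Step 2: integration over $\lambda$.* We have $\mathcal E(0)=1$ and $\mathcal E(\lambda)\to0$ as $\lambda\to\infty$. Integrating Lemma 2(a) over the two ranges gives

$$
1-\mathcal E(-\lambda_0)\le\sum_i\xi_iI_i^-,\qquad -1\le\sum_i\xi_iI_i^+.\tag{S4}
$$

On $G$, we also have $\mathcal E(-\lambda_0)\le R^*(\widehat\theta-\theta)\le R^*\sum_i\xi_i$. Therefore

$$
g\le\sum_i\xi_i\,g\,(I_i^-+R^*).\tag{S5}
$$

*Step 3: integration over $U_i$.* Put $\phi_i=E_i(\xi_ig)$, which is nonnegative by Lemma 2(b). With the other coordinates fixed, let $\bar R_i$ be the supremum of $R^*$ over $U_i$. The function $g(\bar R_i-R^*)$ is increasing in $U_i$, so $E_i(\xi_igR^*)\le\bar R_i\phi_i$.

If $\phi_i>0$, some value of $U_i$ places $U$ in $G$. Then (S3) gives $I_i^-+\bar R_i\le\kappa I_i^+$. Taking expectations in (S5),

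$$
\Pr(G)\le\sum_iE\{\phi_i(I_i^-+\bar R_i)\}\le\kappa\sum_iE(\phi_iI_i^+).
$$

Now multiply the second inequality in (S4) by $1-g$ and take expectations. Since $E_i\{\xi_i(1-g)\}=-\phi_i$,

$$
\sum_iE(\phi_iI_i^+)\le1-\Pr(G).
$$

Thus $\Pr(G)\le\kappa\{1-\Pr(G)\}$, which is $\Pr(G)\le\alpha$. Finally, $p$ is nondecreasing, so $\ell_\alpha>\theta$ implies $p(\theta)\le\alpha$. ∎

*Proof of Corollary 1.* Use the same variables $U_i$ for every pair $(k,\tau)$. The sets $G$ constructed above are then all increasing in one coordinatewise order, because the control is shared.

The inequality of Harris (1960) states that decreasing events of independent variables are positively correlated. Hence any $h$ of these sets, each at level $\alpha_h$, have a union of probability at most $1-(1-\alpha_h)^h=\alpha$.

Part (i) follows with $h=H$, since $\theta_k(\cdot)$ has Lipschitz constant one. For (ii), suppose exactly $h\ge1$ hypotheses are true. The first true hypothesis to be rejected has $p(0)\le\alpha_h$. Its true contrast is nonpositive, so its $p$-value at that contrast is also at most $\alpha_h$. The same bound applies. ∎

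## S4 Proof of Theorem 2

**Lemma 5.** *Fix $\epsilon>0$. Consider lists of length $n$ in which every censored entry has level above $\epsilon n$. Put $V=v_1(t)^2-v_2(t)$. As $n\to\infty$, uniformly over these lists and over $|\lambda|\le n^{11/20}$,*

$$
\log\Psi(\lambda)=\lambda v_1(t)-\tfrac12\lambda^2V+O\{(1+|\lambda|^3)/n^2\}.
$$

*Proof.* By (2.1), placing an event of value $t$ at level $r\ge2$ in front of a list gives $V=(t-v'_1)^2/r^2+(1-2/r)V'$. A censored entry at level above 2 leaves $V$ unchanged. Therefore

$$
V=\sum_{j:\ \Delta_j=1,\ r_j\ge2}\frac{(t_j-m_j)^2}{r_j^2}\prod_{l<j,\ \Delta_l=1}\Bigl(1-\frac2{r_l}\Bigr),\tag{S6}
$$

where $m_j$ is $v_1(t)$ for the entries after $j$. This expression is unchanged when $t$ is replaced by $1-t$. It therefore suffices to expand $\sum_mv_m(f)\lambda^m/m!$ for $\lambda\ge0$ and numbers $f_j\in[0,1]$.

*Step 1: selection probabilities.* Let $m_0=\lceil8n^{11/20}\rceil$. The series is at least one, and its terms with $m>m_0$ sum to $O(2^{-m_0})$.

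For $m\le m_0$ and large $n$, no censored entry is selected. Let $\mathcal B$ be a set of $m$ events, and let $R_j$ count its members after entry $j$. Comparison with sequential simple random sampling shows that $\mathcal B$ is selected with probability

$$
\binom nm^{-1}\prod_{j:\Delta_j=0}(1-R_j/r_j)^{-1}.
$$

For $m=1$, these are the Kaplan–Meier masses $W_l$, which are $O(1/n)$ and sum to one over the events. In general, the probability equals $m!\,\Gamma(\mathcal B)\prod_{l\in\mathcal B}W_l$, where

$$
\Gamma(\mathcal B)=\frac{n^m}{n(n-1)\cdots(n-m+1)}\prod_{j:\Delta_j=0}\frac{(1-1/r_j)^{R_j}}{1-R_j/r_j}.
$$

Put $R_0=m$ and $\gamma_0=1/n$. Put $\gamma_j=r_j^{-2}$ for censored entries and $\gamma_j=0$ for events. Then $\sum_j\gamma_j=O(1/n)$, and Taylor expansion gives

$$
\log\Gamma=\Xi+O(m^3/n^2),\qquad \Xi=\sum_{j\ge0}\gamma_j\binom{R_j}2.
$$

*Step 2: independent selection.* Under a law $P^*$, include each event $l$ in $\mathcal B$ independently, with odds $\lambda f_lW_l$. Then

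$$
\sum_{m\le m_0}v_m(f)\frac{\lambda^m}{m!}=\prod_{l:\Delta_l=1}(1+\lambda f_lW_l)\;E^*\{\Gamma;\ |\mathcal B|\le m_0\}.
$$

Each $R_j$ is a sum of independent Bernoulli variables and has mean at most $\lambda$. By Bernstein's inequality, all the $R_j$ are within $n^{1/3}$ of their means, except with probability at most $2(n+1)\exp(-n^{7/60}/3)$. When $|\mathcal B|\le m_0$, we have $\log\Gamma=O(n^{1/10})$. Since $1/10<7/60$, the exceptional event is negligible.

Outside that event, $|\mathcal B|\le m_0$ and $\log\Gamma-E^*\Xi=o(1)$. Both $E^*|\mathcal B|^3$ and $\operatorname{Var}^*\binom{R_j}2$ are $O(1+\lambda^3)$, so $\operatorname{Var}^*\Xi=O\{(1+\lambda^3)/n^2\}$. Expanding the exponential to second order gives

$$
\log E^*\{\Gamma;\ |\mathcal B|\le m_0\}=E^*\Xi+O\{(1+\lambda^3)/n^2\}.
$$

*Step 3: the quadratic term.* With sums over events, put

$$
Q=\sum_{l<l'}f_lf_{l'}W_lW_{l'}\sum_{0\le j<l}\gamma_j .
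$$

Then $E^*\Xi=\lambda^2Q+O(\lambda^3/n^2)$, and

$$
\sum_l\log(1+\lambda f_lW_l)=\lambda v_1(f)-\frac{\lambda^2}2\sum_lf_l^2W_l^2+O(\lambda^3/n^2).
$$

Step 1 with $m=2$ gives $v_2(f)=v_1(f)^2-\sum_lf_l^2W_l^2+2Q+O(n^{-2})$. Combining these expressions proves the lemma. ∎

*Proof of Theorem 2.* Constants below depend only on $\epsilon$ and $\alpha$. We condition on strata and assignments for which the bounds on cell sizes and weights in Assumption 2 hold. For large $N$, every cell then has size $n\ge\epsilon\sqrt N$.

*Step 1: the adjustment is small.* With probability tending to one, the following hold in every cell, for all intervals $I\subset[0,1)$ and all $u<1$:

$$
\#\{i:X_i\in I,\ \Delta_i=0\}\le(1+\epsilon/3)\,n\Pr(X_i\in I,\ \Delta_i=0)+C\log N,
$$

$$
\#\{i:X_i>u\}\ge(1-\epsilon/3)\,n\Pr(X_i>u)+1.
$$

For the first statement, divide $[0,1)$ into at most $n$ intervals of censoring probability at most $1/n$. This is possible because Assumption 3 excludes atoms. Apply Bernstein's inequality to all unions of consecutive intervals. The second statement follows from the Dvoretzky–Kiefer–Wolfowitz inequality. A union bound covers the $2J$ cells.

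On this event, with or without one subject deleted, at least $\epsilon n/2$ subjects reach time 1. Assumption 3 also gives, for $e_l<1$ and every $x$ used in Definition 1,

$$
|\rho_l(x)-\rho_l|\le\rho_l\frac{|x-e_l|}{1-e_l}+C\log N.
$$

Put $b=(1-e_l)/(1-x)$. In a control cell, $b\le1$, and the last display gives $b\rho_l(x)\le\rho_l+C\log N$. In an experimental cell, it gives $b\rho_l(x)\ge\rho_l-Cb\log N$. If $b>2/\epsilon$, we have instead $b\rho_l(x)\ge n\ge\rho_l$.

Thus $|\rho_l^\circ-\rho_l|=O(\log N)$. Making the levels strictly decreasing does not increase the largest displacement. Hence $|\widetilde\rho_l-\rho_l|=O(\log N)$.

*Step 2: stability.* In all these lists, events before time 1 and censored entries have levels above $\epsilon n/2$. The Kaplan–Meier curve is the product of the factors $1-1/\rho_l$ over events up to the given time. Changing each level by $O(\log N)$ and deleting at most one event changes this curve uniformly by $O(\log N/n)$.

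The RMST therefore changes by $O(\log N/n)$ and the Greenwood variance by $O(\log N/n^2)$. By (S6), $V$ equals the Greenwood variance times $1+O(1/n)$. Also $\epsilon\le N\widehat\sigma^2\le C$ with probability tending to one.

*Step 3: Gaussian approximation.* For $|\lambda|\le\lambda_0$ and large $N$, we have $w_s|\lambda|\le(n-1)^{11/20}$ in every cell. Put $\delta_N=J\log^3N/\sqrt N$, which tends to zero. Apply Lemma 5 to each cell and add the errors. Uniformly in $i$ and $|\lambda|\le\lambda_0$,

$$
\log\widetilde{\mathcal E}_{-i}(\lambda)=\lambda(\widehat\theta-\theta)-\tfrac12\lambda^2\widehat\sigma^2+O(\delta_N).\tag{S7}
$$

The same holds without deletion, and $\widetilde\theta-\widehat\theta=O(J\log N/N)$.

Take $\theta=\widehat\theta-x\widehat\sigma$ with $z_\alpha\le x\le z_\alpha+1$. We may assume $\theta>-1$, since $\ell_\alpha\ge-1$. Put $A=\sqrt{2\pi}\,e^{x^2/2}/\widehat\sigma$, and let $\Phi$ be the standard normal distribution function. Because $\lambda_0\widehat\sigma\ge\sqrt\epsilon\log N$, integration of (S7) gives

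$$
\widetilde I_i^-\le A\,\Phi(-x)\{1+O(\delta_N)\},\qquad
\widetilde I_i^+\ge A\,\Phi(x)\{1-O(\delta_N)\},\qquad
\widetilde R=A\,O(\delta_N).
$$

Hence $p(\theta)\le\Phi(-x)+C\delta_N$. This is at most $\alpha$ when $x=z_\alpha+C'\delta_N$ for a sufficiently large constant $C'$. Since $\widehat\sigma=O(N^{-1/2})$, the theorem follows. ∎

## S5 Proof of Theorem 3

*Part (i).* Given the strata and assignments, the group values are independent, and identically distributed within each cell. Let $Y$ be one such value in a cell with RMST $\mu$. Lemma 1 with $m=0$ and Lemma 2(b) give $EY\le\mu$ in an experimental cell and $EY\ge\mu$ in a control cell.

The contrast of the group means is therefore at most $\theta_k$. Apply Theorem 1 with the group values as event times and no censoring.

*Part (ii).* By the observation after Lemma 1, $Y-\mu=\sum_i\psi_i$ unless the last entry of the group is censored. The two sides always differ by at most one. Hence

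$$
|EY-\mu|\le(1-\epsilon)^B=o(N^{-1}).
$$

We use two standard results for a fixed distribution with $\Pr(X_i=1)>0$.

- The Kaplan–Meier RMST is asymptotically linear with a bounded influence function $\varphi$, and the sample size times its Greenwood variance converges in probability to $E\varphi^2$ (Andersen et al., 1993, Chapter IV).
- For a sample of size $B$ and an absolute constant $c$, Bitouzé, Laurent and Massart (1999) proved that

$$
\Pr\Bigl\{\sqrt B\,\sup_t\Pr(C_i>t)\,|\widehat S(t)-S(t)|>x\Bigr\}\le2.5\,e^{-2x^2+cx}.
$$

The value $Y$ equals the Kaplan–Meier RMST of the group except with probability at most $(1-\epsilon)^B$. The second result therefore makes $B(Y-\mu)^2$ uniformly integrable. Together with the first, it shows that $Y-\mu-B^{-1}\sum_i\varphi_i$ has second moment $o(1/B)$.

Now average over the $n'=\lfloor n/B\rfloor$ independent groups in the cell. The averaged remainder has mean $o(N^{-1})$ and variance $o(N^{-1})$. Fewer than $B$ subjects were discarded. The mean of the group values therefore differs from the full-sample Kaplan–Meier RMST by $o_p(N^{-1/2})$.

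Uniform integrability also shows that the sample variance $s_Y^2$ of the group values satisfies $Bs_Y^2\to E\varphi^2$ in probability. For an uncensored list, $V=s_Y^2/n'$. Hence $V$ differs from the full-sample Greenwood variance by $o_p(N^{-1})$.

The grouped lists need no adjustment. Deleting one group changes $v_1$ by $O(1/n')$ and $V$ by $O(n'^{-2})$. Since $n'$ is of order $N/\log^2N$, Lemma 5 applies for $|\lambda|\le\lambda_0$. It gives (S7) with the grouped estimate, the grouped variance and an error $o(1)$. The last part of the proof of Theorem 2 completes the argument. ∎
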